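# Proximal Causal Learning without Completeness or Classification: Logarithmically Many Proxies in Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal causal learning asks that measured covariates be complete for an unmeasured confounder, and that the analyst classify them correctly. Completeness is impossible when the confounder is continuous and the covariates are categorical, and the classification is seldom certain. We determine the order of the number of proxies needed to do without both. Suppose that a bounded confounder of fixed dimension is measured by $p$ categorical proxies. Up to $t$ of them, of unknown identity, may directly affect both a point treatment and a bounded outcome. The others are conditionally independent measurements with unknown, strongly monotone response curves. If these curves, the outcome regression and the inverse propensity score are uniformly analytic in the confounder, then counterfactual means are identified to within order $e^{-c(p-2t)}$. If $t\ge p/2$, an ambiguity of order at least $1/p$ can remain. Under additional lower bounds on the latent density and the response probabilities, root-$n$ estimation is possible with order $\log n$ proxies, of which a small positive fraction may be invalid. When that fraction tends to zero, the estimator is as efficient as adjustment for the confounder itself. Order $\log n$ proxies are necessary even when all are valid, whereas standard adjustment can require order $\sqrt n$. For correctly classified proxies, we obtain corresponding results for time-varying treatments over a fixed number of visits, with no density condition.

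## 1 Introduction

Investigators rarely measure the factors that confound a treatment. They record questionnaire items, diagnosis codes and laboratory flags, which reflect those factors with error. Tchetgen Tchetgen et al.$^{1}$, building on Miao et al.$^{2}$, proposed to treat such covariates as proxies. The analyst sorts them into common causes of treatment and outcome (type a), treatment-inducing proxies (type b) and outcome-inducing proxies (type c). Under a completeness condition, a solution of an integral equation then yields the causal effect through the proximal g-formula.

Both requirements are hard to meet with ordinary covariates. Completeness forces a categorical proxy to have at least as many levels as the confounder. A thirty-point cognitive examination is therefore never complete for a continuous cognitive state. Classification requires knowing, for each item, whether it influenced the treatment decision and whether it has its own effect on the outcome. Tchetgen Tchetgen et al. suggest measuring many baseline characteristics, and in their applications they allocate proxies by a heuristic ranking. This leaves open how many proxies are enough, and whether having enough can replace the classification.

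A simple case suggests an answer. Let $N$ count the successes in $p$ independent trials, whose common success probability is the confounder $U$. As is familiar from test theory$^{3}$,
$$
E\left\{\frac{N(N-1)\cdots(N-i+1)}{p(p-1)\cdots(p-i+1)}\,\Big|\,U\right\}=U^i,\qquad i\le p .
$$
The functions of $U$ with an unbiased surrogate are exactly the polynomials of degree at most $p$, and any nonzero function orthogonal to them violates completeness. However, an analytic function on a compact interval is within order $e^{-cp}$ of such a polynomial. The failure of completeness may thus cost very little.

Three difficulties separate this calculation from a method. The surrogate must remain bounded as $p$ grows. Real items have unequal and unknown response curves, so the surrogate cannot be written down. Finally, some items are not valid proxies. We resolve these difficulties in analytic models.

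* Bounded approximate confounding bridge functions exist, depend only on average item scores, and have exponentially small error (Result 1). With correctly classified proxies, they give a proximal g-formula of the same accuracy for point and time-varying treatments (Results 2 and 3).
* For a point treatment, exponential accuracy needs no classification if the invalid proportion stays bounded below one half. At one half it is lost (Result 4).
* Order $\log n$ proxies are necessary for root-$n$ estimation. They are sufficient with classification (Result 5). They remain sufficient without it, under a density condition and with a small invalid proportion (Result 6).

The closest work concerns nonlinear factor models. Feng$^{4}$ and Deaner et al.$^{5}$ obtain root-$n$ inference with an unknown measurement model, under weaker smoothness conditions than ours. They locate each subject in the latent space, and need the number of proxies to grow polynomially with $n$. For panel data with a specified likelihood, Dhaene and Weidner$^{6}$ develop bias corrections of increasing order, and Davezies et al.$^{7}$ obtain exponentially narrow bounds in the logit model. No likelihood is specified here. Within the proximal literature, Kallus et al.$^{8}$ replace completeness by the assumption that exact bridge functions exist, and Ghassami et al.$^{9}$ give bounds. Data-driven selection of proxies$^{10,11}$ and a majority rule$^{12}$ are available in linear models. Yu et al.$^{13}$ allow invalid treatment proxies nonparametrically, given valid outcome proxies, exact bridges and a strengthened completeness condition.

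Section 2 sets out notation. Sections 3 to 5 treat identification, Section 6 treats estimation, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Notation and definitions

We observe $n$ i.i.d. copies of $(L,A,Y)$, with covariates $L$, a binary treatment $A$ and an outcome $Y$. Potential outcomes lie in $[-1,1]$ and satisfy $Y=Y_A$. We fix $a$ and study $\beta=E(Y_a)$; contrasts follow by subtraction. Sample averages are written $E_n$.

Let $|\cdot|$ be the maximum norm on $\mathbb C^k$; for a multi-index, $|\gamma|$ is its total degree. For $\Omega\subset\mathbb R^k$, let $\Omega_r$ be the set of points of $\mathbb C^k$ at distance less than $r$ from $\Omega$. Let $\mathcal A(\Omega,r,M)$ be the class of functions that are holomorphic on $\Omega_r$, bounded there by $M$, and real at real points. Let $\mathcal F_B$ be the class of functions on $[0,1]^k$ whose partial derivatives of orders $0,\dots,k-1$ are bounded by $B$ and $B$-Lipschitz.

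Positive constants $c,C$ may change from line to line. They depend only on the fixed dimensions, radii and bounds in our assumptions and on the number of visits. They never depend on $n$, $p$, $t$ or the particular law.

Fix $r\le1\le M$ and let $p\ge1$. Consider a statistic $T\in[0,1]^k$ and a possibly unobserved variable $V$. The *true score* is $\tau=E(T|V)$, and takes values in a set $\Omega\subset[0,1]^k$. We call $T$ a ***$p$-score* for $V$** if, for every $|\gamma|\ge2$, its conditional cumulant of order $\gamma$ given $V$ equals $\kappa_\gamma(\tau)$, where
$$
\kappa_\gamma\in\mathcal A\big(\Omega,\ r,\ \gamma!\,(M/p)^{|\gamma|-1}\big).\tag{1}
$$
This is an analytic version of the Statulevičius condition$^{14}$. We say that $T$ ***resolves*** $f(V)$ if $f(V)=F(\tau)$ for some $F\in\mathcal A(\Omega,r,M)$. The analyst does not know $\Omega$, $\tau$, $\kappa_\gamma$ or $F$.

The main example is an average of items. Let $U\in\mathcal U=[0,1]^d$. A proxy $L_i\in\{0,1\}^d$, that is, a block of $d$ binary items, is ***regular*** if each probability $\Pr(L_i=l|U=u)$ belongs to $\mathcal A(\mathcal U,\rho,M)$, and the Jacobian of $\theta_i(u)=E(L_i|U=u)$ satisfies
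$$
\xi'\,D\theta_i(u)\,\xi\ \ge\ \xi'\xi/M\qquad(u\in\mathcal U,\ \xi\in\mathbb R^d).\tag{2}
$$
For $d=1$, this describes an item with an increasing analytic response curve, such as a logistic or probit curve. By Lemma 1 of the Appendix, the average of $p$ conditionally independent regular proxies is a $p$-score for $U$, and it resolves every member of $\mathcal A(\mathcal U,\rho,M)$, after adjusting the constants.

**Remark 1.** Condition (1) does not itself require independent items. Conditionally independent $p$-scores may be concatenated, because their mixed cumulants vanish. In particular, measured confounders contained in $V$ may be appended as error-free coordinates. If the levels of a categorical confounder are coded more than $2r$ apart, analyticity is required only within each level.

## 3 Approximate proximal identification in point exposure studies

Our first result supplies the bridge functions whose existence is usually assumed.

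**Result 1.** *There is a constant $B_0$ with the following property. If $T$ is a $p$-score for $V$ that resolves $f(V)$, then some $h\in\mathcal F_{B_0}$ satisfies, almost surely,*
$$
\big|E\{h(T)|V\}-f(V)\big|\le Ce^{-cp},\qquad E\big[\{h(T)-f(V)\}^2\,\big|\,V\big]\le C/p .
$$

The bias is exponentially small, while the size and smoothness of $h$ are controlled uniformly in $p$. The proof inverts the conditional expectation as a formal series, which it truncates after order $p$ terms. This device comes from the theory of analytic symbols$^{15}$. We combine it with a cumulant form of Stein's identity$^{16}$.

From now on, fix $B\ge2B_0$ and write $\mathcal F=\mathcal F_B$. Suppose that the covariates have been classified as $L=(X,Z,W)$, of types a, b and c respectively, so that
$$
(Z,A)\perp\!\!\!\perp(W,Y_a)\mid V,\qquad V=(U,X).\tag{3}
$$
Put $I=1(A=a)$, $m=E(Y_a|V)$ and $\pi=\Pr(A=a|V)>0$. Let $T$ be a function of $(W,X)$, and $S$ a function of $(Z,X)$. In place of completeness we assume:

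**(R)** $T$ is a $p$-score for $V$ that resolves $m$. Conditionally on $A=a$, $S$ is a $p$-score for $V$ that resolves $1/\pi$.

Consider the doubly robust proximal expression$^{8,17}$
$$
\psi(h,q)=h(T)+I\,q(S)\{Y-h(T)\},\qquad \Gamma(h,q)=E\psi(h,q).
$$

**Result 2.** *Under (3) and (R),*
$$
\Big|\min_{h\in\mathcal F}\max_{q\in\mathcal F}\Gamma(h,q)-\beta\Big|\le Ce^{-cp}.
$$
*Moreover, every minimizer $h^\dagger$ satisfies the approximate proximal g-formula $|Eh^\dagger(T)-\beta|\le Ce^{-cp}$.*

The minimax value is a functional of the observed law. Its accuracy follows from the identity
$$
\Gamma(h,q)-\beta=E\{(1-\pi Q)(H-m)\},\tag{4}
$$
where $H=E\{h(T)|V\}$ and $Q=E\{q(S)|V,A=a\}$. By Result 1, either player can make one factor exponentially small, whatever the other player chooses. Jiang and Huang$^{18}$ use such a two-sided argument in off-policy evaluation.

**Remark 2.** The law of $U$ may be continuous, discrete or singular. Direct effects of types b and c are allowed, subject to (R). For example, with regular proxies, $E(Y_a|U,W)$ may be linear in $T$ with analytic coefficients. The items in $Z$ may be independent and regular given $(U,A)$, with response curves that depend on $A$.

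## 4 Approximate proximal identification in complex longitudinal studies

Consider visits $j=0,\dots,J-1$, with $J$ fixed. Overbars denote histories, and the target is $\beta=E(Y_{\bar a})$. Put $V_j=(\bar U(j),\bar X(j))$, $I_j=1\{\bar A(j)=\bar a(j)\}$ and $I_{-1}=1$. We assume
$$
(\bar Z(j),A(j))\perp\!\!\!\perp(\bar W(j),Y_{\bar a})\mid V_j,\ I_{j-1}=1,\tag{5}
$$
$$
\bar Z(j-1)\perp\!\!\!\perp V_j\mid V_{j-1},\ I_{j-1}=1\qquad(j\ge1).\tag{6}
$$
Condition (5) is the sequential proxy assumption of Tchetgen Tchetgen et al.$^{1}$ Condition (6) adds that treatment-inducing proxies do not predict later confounders, given past confounders and treatment. Treatment may affect later confounders. Define
$$
m_j=E(Y_{\bar a}|V_j,I_{j-1}=1),\qquad \pi_j=\Pr(I_j=1|V_j,I_{j-1}=1)>0,\qquad w_j=\prod_{i\le j}\pi_i^{-1}.
$$
Let $T_j$ be a function of $(\bar W(j),\bar X(j))$, and $S_j$ a function of $(\bar Z(j),\bar X(j))$. Typically, each lists the average scores from visits $0,\dots,j$ together with $\bar X(j)$.

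**(RL)** Conditionally on $I_{j-1}=1$, $T_j$ is a $p$-score for $V_j$ that resolves $m_j$. Conditionally on $I_j=1$, $S_j$ is a $p$-score for $V_j$ that resolves $w_j$.

In particular, $\pi_j\ge1/M$. For $h,q\in\mathcal F^J$, abbreviate $h_j=h_j(T_j)$ and $q_j=q_j(S_j)$, and set $h_J=Y$ and $q_{-1}=1$. Following the form of the doubly robust estimator of Ying et al.$^{19}$, let
$$
\psi(h,q)=h_0+\sum_{j=0}^{J-1}I_jq_j(h_{j+1}-h_j),\qquad\Gamma(h,q)=E\psi(h,q).
$$

**Result 3.** *Under (5), (6) and (RL),*
$$
\Big|\min_{h\in\mathcal F^J}\max_{q\in\mathcal F^J}\Gamma(h,q)-\beta\Big|\le Ce^{-cp},
$$
*and every minimizer satisfies $|Eh_0^\dagger(T_0)-\beta|\le Ce^{-cp}$.*

Result 2 is the case $J=1$.

## 5 Proximal identification with unclassified proxies

We return to a point treatment, and give the analyst only the list $L=(L_1,\dots,L_p)$, with $L_i\in\{0,1\}^d$. Fix $\rho\le1/4$ and $M\ge\max(8,4^d)$. The model $\mathcal M(p,t)$ consists of the laws for which there are a variable $U\in\mathcal U$ and a set $\mathcal D$ of at most $t$ indices such that:

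1. $Y_a\perp\!\!\!\perp A\mid U,L_{\mathcal D}$.
2. The proxies $L_i$, $i\notin\mathcal D$, are regular. Given $U$, they are mutually independent, and jointly independent of $(L_{\mathcal D},A,Y_a)$.
3. At each level of $L_{\mathcal D}$, the functions $m=E(Y_a|U,L_{\mathcal D})$ and $1/\pi=1/\Pr(A=a|U,L_{\mathcal D})$ belong to $\mathcal A(\mathcal U,\rho,M)$.

We call the proxies in the unknown set $\mathcal D$ invalid. They may be of type a, b or c. Their effects may include interactions of every order, and the joint law of $(U,L_{\mathcal D})$ is unrestricted.

For estimation we use a submodel $\mathcal M_+(p,t)$ with two further conditions. First, $\Pr(L_i=l|U)\ge1/M$ for all $l$ and all $i\notin\mathcal D$. Second, $\Pr(U\in du,L_{\mathcal D}=l)\ge M^{-t-1}du$ on $\mathcal U$, for each level $l$ of positive probability.

Let $\omega(p,t)$ be the supremum of $|\beta(P)-\beta(P')|$ over pairs $P,P'\in\mathcal M(p,t)$ with the same observed law. It is the largest ambiguity that an infinite sample can leave.

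**Result 4.**

*(a) If $2t\le p$, then $\omega(p,t)\le Ce^{-c(p-2t)}$.*

*(b) For every $t\ge0$, $\omega(p,t)\ge e^{-Cp}$.*

*(c) If $2t\ge p$, then $\omega(p,t)\ge c/p$.*

*(d) Under some law in $\mathcal M(p,0)$, the standard g-formula adjusting for all $p$ proxies has bias at least $c/p$.*

*The laws establishing (b), (c) and (d) belong to $\mathcal M_+$.*

Thus, if $t/p$ tends to a limit below one half, $-\log\omega(p,t)$ is of exact order $p$. If $t\ge p/2$, no method can guarantee an error of smaller order than $1/p$. Part (a) combines Result 2 with the counting argument behind majority rules in linear models$^{12,20}$.

Every estimator has worst-case mean absolute error at least $\omega(p,t)/2$. Root-$n$ estimation therefore requires $p\ge c\log n$, even when all proxies are known to be valid. It requires $p\ge c\sqrt n$ when half may be invalid, or when the standard g-formula is used.

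## 6 Minimax proximal g-computation

### 6.1 Classified proxies

In the setting of Section 4, define
$$
\widehat\beta=\min_{h\in\mathcal F^J}\max_{q\in\mathcal F^J}E_n\psi(h,q).
$$
The criterion is affine in each argument, and $\mathcal F$ is convex and compact in the supremum norm. A saddle point $(\widehat h,\widehat q)$ therefore exists. Our benchmark is
$$
\varphi=m_0+\sum_{j=0}^{J-1}I_jw_j(m_{j+1}-m_j),\qquad m_J=Y .
$$
Here $\varphi-\beta$ is the nonparametric efficient influence function for an oracle who records the confounders, treatments and outcome$^{21}$.

For asymptotic normality, we also ask that the two scores measure the same thing. Write $\tau_j$ and $\sigma_j$ for the true scores of $T_j$ and $S_j$.

**(L)** On $\{I_j=1\}$, each of $\tau_j$ and $\sigma_j$ is the image of the other under an $M$-Lipschitz map from $\mathbb R^k$ to $[0,1]^k$.

By Lemma 1, this holds for averages of regular proxies of the same confounders, after enlarging $M$.

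**Result 5.** *Under (5), (6) and (RL),*
$$
E|\widehat\beta-\beta|\le C\,(n^{-1/2}+e^{-cp}).
$$
*There is a constant $C_1$ such that, if (L) also holds and $p\ge C_1\log n$, then*
$$
\sqrt n(\widehat\beta-\beta)=\sqrt n\,E_n(\varphi-\beta)+o_P(1),
$$
*and the sample variance of $\psi(\widehat h,\widehat q)$ equals $\operatorname{var}(\varphi)+o_P(1)$. Both statements are uniform over the laws satisfying these assumptions.*

Wald intervals are therefore asymptotically valid when $\operatorname{var}(\varphi)$ is bounded away from zero. No convergence rate is required of $\widehat h$ or $\widehat q$, as in the minimax weighting of Hirshberg and Wager$^{22}$. This matters because, with $p$ of order $\log n$, an individual's score still has error of order $(\log n)^{-1/2}$.

### 6.2 Unclassified proxies

In the setting of Section 5, take $k=d$, and let $r$ and $B_0$ be the constants supplied by Lemma 1 and Result 1. Fix $0<r_1\le r/12$. Divide the sample into two folds of equal size.

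**Step 1.** For each index set $\mathcal X$ of size at most $2t$, divide the remaining proxies into two nearly equal groups by a fixed rule. Let $T$ and $S$ be the group averages.

**Step 2.** In one fold, let $\widehat\Omega$ be the set of observed values of $T$. Call $h\in\mathcal F$ *admissible* if it agrees on $[0,1]^d\cap\widehat\Omega_{r_1}$ with a member of $\mathcal A(\widehat\Omega,r_1,B)$. Define admissible $q$ in the same way from $S$. For each level $x$ of $L_{\mathcal X}$, choose admissible $\widehat h_x$ and $\widehat q_x$ to minimize, up to $1/n$, the respective criteria
$$
\sup_{q\in\mathcal F}\big|E_n'\big[1(L_{\mathcal X}=x)\,Iq(S)\{Y-h(T)\}\big]\big|,\qquad
\sup_{h\in\mathcal F}\big|E_n'\big[1(L_{\mathcal X}=x)\{1-Iq(S)\}h(T)\big]\big|,\tag{7}
$$
where $E_n'$ is the average over that fold.

**Step 3.** Evaluate $\psi(\widehat h_{L_{\mathcal X}},\widehat q_{L_{\mathcal X}})$ for each subject in the other fold. Exchange the folds, and let $\widehat\beta(\mathcal X)$ be the average of all $n$ values.

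**Step 4.** Among sets $\mathcal C$ of size at most $t$, choose $\widehat{\mathcal C}$ to minimize
$$
\max_{|\mathcal C'|\le t}\big|\widehat\beta(\mathcal C\cup\mathcal C')-\widehat\beta(\mathcal C)\big|,
$$
and report $\widetilde\beta=\widehat\beta(\widehat{\mathcal C})$.

When $p=O(\log n)$, the algorithm involves polynomially many convex problems. The benchmark is now $\varphi=m+I(Y-m)/\pi$, which belongs to an oracle who observes $U$ and knows $\mathcal D$.

**Result 6.** *There are constants $c_1,C_1>0$ such that, if $t\le c_1\log n$ and $C_1\log n\le p\le n$, then $\sqrt n(\widetilde\beta-\beta)=O_P(1)$. If in addition $t/p\to0$, then*
$$
\sqrt n(\widetilde\beta-\beta)=\sqrt n\,E_n(\varphi-\beta)+o_P(1).
$$
*Applying Step 4 to the sample variances from Step 3, in place of the averages, gives a consistent estimator of $\operatorname{var}(\varphi)$. All statements are uniform over $\mathcal M_+(p,t)$.*

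**Remark 3.** Direct effects need not be bounded away from zero, and $\widehat{\mathcal C}$ need not equal $\mathcal D$. The restriction $t=O(\log n)$ reflects the $2^{dt}$ unrestricted levels of $L_{\mathcal D}$. The number of levels limits root-$n$ estimation even when there is no unmeasured confounding$^{23}$.

## 7 Discussion

These results quantify the value of a rich set of baseline covariates. In the analytic models considered here, standard adjustment can leave a bias of order $1/p$, whereas proximal adjustment makes it exponentially small. For a point treatment, this gain does not require knowing which proxies are valid, provided that a proportion bounded above one half are.

Several limitations remain. Analyticity cannot be replaced by a fixed number of derivatives: the ambiguity is then at least polynomial in $1/p$, as we show after the proof of Result 4. The constants in our upper and lower exponents do not match, and Result 6 covers only a small invalid proportion. Condition (R) does not cover arbitrary dependence of treatment on all of $Z$. The longitudinal results assume a correct classification. Finally, the tuning constants $B$ and $r_1$ must be compatible with the model bounds, and we have not studied finite-sample performance.

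## Appendix

We repeatedly use the fact that there are at most $2^{i+k}$ multi-indices of degree $i$ in $k$ variables.

### Three lemmas

**Lemma 1.** *Let $T$ be the average of $p$ regular proxies that are independent given $U$. Put $\tau(u)=E(T|U=u)$ and $\Omega=\tau(\mathcal U)$, and let $0<\rho'\le\rho$. There are $r$ and $M'$, depending only on $(d,\rho',M)$, such that $T$ is a $p$-score with constants $(r,M')$, and every $f\in\mathcal A(\mathcal U,\rho',M_0)$ equals $F\circ\tau$ on $\mathcal U$ for some $F\in\mathcal A(\Omega,r,M_0)$. Moreover, $\tau$ is bi-Lipschitz on a complex neighborhood of $\mathcal U$, with uniform radius and constants.*

*Proof.* Condition (2) is preserved by averaging. By Cauchy's estimates, there is $\rho''\le\rho'/2$ such that, on the convex set $\mathcal U_{\rho''}$, the Jacobian $D\tau$ is bounded and satisfies $\operatorname{Re}(\xi^*D\tau\,\xi)\ge\|\xi\|_2^2/(2M)$ for complex $\xi$. Integration along segments gives
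$$
\|\tau(u)-\tau(u')\|_2\ge\|u-u'\|_2/(2M).
$$
Hence $\tau$ is biholomorphic onto its open image. The sphere of radius $\rho''/2$ about $u\in\mathcal U$ is mapped to points at distance at least $\rho''/(4M)$ from $\tau(u)$. The image therefore contains $\Omega_r$, for $r=\rho''/(4M\sqrt d)$. The inverse commutes with complex conjugation, so we may take $F=f\circ\tau^{-1}$.

The response probabilities of each proxy sum to one on $\mathcal U_{\rho'}$, by analytic continuation. For some $s_0\le1$, the function $\sum_l\Pr(L_i=l|u)e^{s'l}$ is thus within $1/2$ of one whenever $|s|\le s_0$ and $u\in\mathcal U_{\rho'}$. Its logarithm is holomorphic and bounded by one. By Cauchy's estimates and independence, the cumulant of $T$ of order $\gamma$ is holomorphic in $u$ and bounded by $\gamma!\,s_0^{-|\gamma|}p^{1-|\gamma|}$. Composing with $\tau^{-1}$ gives (1), with $M'=\max(M,s_0^{-2})$. ∎

Now let $T$ be any $p$-score. For $x\in\Omega_r$ and $z\in\mathbb C$, define $\mu_\alpha(x,z)$ by
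$$
\sum_\alpha\mu_\alpha(x,z)\frac{s^\alpha}{\alpha!}=\exp\Big\{\sum_{|\gamma|\ge2}z^{|\gamma|-1}\kappa_\gamma(x)\frac{s^\gamma}{\gamma!}\Big\}.\tag{8}
$$
Then $\mu_\alpha(\tau,1)=E\{(T-\tau)^\alpha|V\}$. Since $|\gamma|-1\ge|\gamma|/2$, the polynomial $\mu_\alpha(x,\cdot)$ is divisible by $z^{\lceil|\alpha|/2\rceil}$. For an integer $K\ge0$, put
$$
G_zg(x)=\sum_{|\alpha|\le2K+1}\mu_\alpha(x,z)\,\partial^\alpha g(x)/\alpha! .
$$

**Lemma 2.** *Let $0<r'\le r$. There are $\varepsilon_0$ and $C$, depending only on $(k,r',M)$, such that the following holds when $K+1\le\varepsilon_0p$. Let $g$ be holomorphic on $\Omega_{r'}$, with $|g|\le1$.*

*(a) $|G_zg|\le C$ on $\Omega_{r'/2}$, for all $|z|\le2$.*

*(b) If a function $\tilde g$ on $[0,1]^k$ is bounded by one and equals $g$ within distance $r'/4$ of $\Omega$, then $|E\{\tilde g(T)|V\}-G_1g(\tau)|\le C2^{-K}$.*

*Proof.* For $|z|\le2$ and $|s|\le p/(4M)$, condition (1) bounds the exponent in (8) by $C|s|^2/p$. Cauchy's estimate on the polydisc of radius $\sqrt{|\alpha|p}/(4M)$ gives
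$$
|\mu_\alpha(x,z)|\le(C|\alpha|/p)^{|\alpha|/2},\qquad1\le|\alpha|\le p.\tag{9}
$$
Also, $|\partial^\alpha g|/\alpha!\le(2/r')^{|\alpha|}$ on $\Omega_{r'/2}$. Summing a geometric series proves (a), for small $\varepsilon_0$.

For (b), let $g_K$ be the Taylor polynomial of $g$ at $\tau$ of degree $2K+1$, and put $D=4|T-\tau|/r'$. The Taylor terms of degree $i$ total at most $2^k2^{-i}D^i$ in modulus. If $D\le1$, we sum the terms with $i\ge2K+2$. If $D>1$, we bound $\tilde g$ and $g_K$ separately. In both cases,
$$
|\tilde g(T)-g_K(T)|\le CD^{2K+2}.
$$
By (9), $E(D^{2K+2}|V)\le k\{C(K+1)/p\}^{K+1}\le C2^{-K}$, for small $\varepsilon_0$. Finally, $E\{g_K(T)|V\}=G_1g(\tau)$. ∎

The next lemma is a standard form of propagation of smallness. We write $\|f\|$ for the Lebesgue $L^2(\mathcal U)$ norm.

**Lemma 3.** *Given $d$, $\rho_1\le1$ and $M_0$, there are $\rho_2>0$, $b\in(0,1]$ and $C$ such that every $f\in\mathcal A(\mathcal U,\rho_1,M_0)$ belongs to $\mathcal A(\mathcal U,\rho_2,C\|f\|^b)$.*

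*Proof.* Expansion in products of Legendre polynomials gives a constant $C_0=C_0(d)\ge2$ such that every polynomial $g$ of degree at most $K$ satisfies $\sup_{|x|\le1}|g(x)|\le C_0^{K+1}\|g\|$, with $x$ complex.

Put $\rho_2=\rho_1/(4C_0)$. Each $u\in\mathcal U$ is a vertex of a subcube of $\mathcal U$ of side $\rho_2$. On the polydisc of radius $\rho_2$ about $u$, the function $f$ differs from its Taylor polynomial of degree $K$ by at most $C(2C_0)^{-K-1}$. Apply the polynomial inequality after rescaling the subcube. This gives $|f|\le C(C_0^K\|f\|+2^{-K})$ on the polydisc. Optimizing over $K$ proves the claim, with $b=\log2/\log(2C_0)$. ∎

### Proof of Result 1

For bounded $p$ we may take $h=0$, so assume that $p$ is large. Write $f(V)=F(\tau)$.

*A formal inverse.* For $s\le r/2$, let $\|\Phi\|_s$ denote the supremum of $|\Phi(x,y)|$ over $y\in\Omega_s$ and $|x-y|<s$. On this domain, $x\in\Omega_r$. For holomorphic $\Phi$, define
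$$
\mathbb E\Phi(x)=\sum_\alpha\mu_\alpha(x,z)\,\partial_y^\alpha\Phi(x,x)/\alpha! .
$$
This is a formal power series in $z$, in which the coefficient of $z^N$ involves only $|\alpha|\le2N$. Functions of $x$ alone factor out of $\mathbb E$. With $e_l$ the $l$th unit vector,
$$
\mathbb E\{(y_l-x_l)\Phi\}=\sum_{|\gamma|\ge1}z^{|\gamma|}\frac{\kappa_{\gamma+e_l}(x)}{\gamma!}\,\mathbb E(\partial_y^\gamma\Phi).\tag{10}
$$
Indeed, for $\Phi=e^{s'(y-x)}$, this is the derivative of (8) in $s_l$. Comparing coefficients of $s$ proves it for polynomials in $y-x$. The general case follows because each power of $z$ involves finitely many Taylor coefficients.

Put $x^{(l)}=(x_1,\dots,x_l,y_{l+1},\dots,y_k)$ and
$$
\Delta_l\Phi=\frac{\Phi(x^{(l)},y)-\Phi(x^{(l-1)},y)}{x_l-y_l}.
$$
Then $\Phi(x,y)=\Phi(y,y)-\sum_l(y_l-x_l)\Delta_l\Phi$. By the Schwarz lemma in $x_l$, we have $\|\Delta_l\Phi\|_s\le2\|\Phi\|_s/s$, with no loss of domain. Identity (10) gives
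$$
\mathbb E\Phi=\mathbb E\{\Phi(y,y)\}+\mathbb E(R\Phi),\qquad
R\Phi=-\sum_l\sum_{|\gamma|\ge1}z^{|\gamma|}\frac{\kappa_{\gamma+e_l}(x)}{\gamma!}\,\partial_y^\gamma\Delta_l\Phi .\tag{11}
$$
Let $\Phi=\sum_Nz^N\Phi_N$ be the formal solution of $\Phi=F(x)+R\Phi$. Explicitly, $\Phi_0=F(x)$ and
$$
\Phi_N=-\sum_l\sum_{1\le|\gamma|\le N}\frac{\kappa_{\gamma+e_l}(x)}{\gamma!}\,\partial_y^\gamma\Delta_l\Phi_{N-|\gamma|}.
$$
Put $g_N(y)=\Phi_N(y,y)$. Comparing $\mathbb E\Phi=F+\mathbb E(R\Phi)$ with (11) gives
$$
\mathbb E\Big\{\sum_Nz^Ng_N(y)\Big\}=F(x).\tag{12}
$$

*Bounds on the coefficients.* Take $K=\lfloor\varepsilon p\rfloor-1\ge1$, where $\varepsilon$ is a small constant. Put $\delta=r/(4K)$ and $s_N=r/2-N\delta$. We claim that
$$
\|\Phi_N\|_{s_N}\le M4^{-N},\qquad N\le K .
$$
This holds for $N=0$. By Cauchy's estimate, applying $\partial_y^\gamma$ while reducing $s$ by $|\gamma|\delta$ costs a factor at most $\gamma!(|\gamma|\delta)^{-|\gamma|}\le\delta^{-|\gamma|}$. Also, $|\kappa_{\gamma+e_l}|/\gamma!\le(|\gamma|+1)(M/p)^{|\gamma|}$ and $s_N\ge r/4$. By induction,
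$$
\|\Phi_N\|_{s_N}\le M4^{-N}\cdot\frac{8k}{r}\sum_{|\gamma|\ge1}(|\gamma|+1)\Big(\frac{16MK}{rp}\Big)^{|\gamma|}.
$$
The last factor is at most one for small $\varepsilon$, which proves the claim.

*Truncation.* For $|z|\le2$, the function $g^z=\sum_{N\le K}z^Ng_N$ is bounded by $2M$ on $\Omega_{r/4}$. Fix $x\in\Omega$. By (12), the polynomial $z\mapsto G_zg^z(x)-F(x)$ is divisible by $z^{K+1}$, because every omitted term has $N\ge K+1$ or $|\alpha|\ge2K+2$. By Lemma 2(a), with $r'=r/4$ and $\varepsilon\le\varepsilon_0$, it is bounded by $C$ on $|z|\le2$. The Schwarz lemma gives
$$
|G_1g^1(x)-F(x)|\le C2^{-K}.
$$
The function $g^1$ is real at real points. Multiply it by a smooth cutoff with values in $[0,1]$, equal to one on $\Omega_{r/8}\cap\mathbb R^k$ and to zero outside $\Omega_{r/6}$. A mollified indicator provides such a cutoff, with derivative bounds depending only on $k$ and $r$. By Cauchy's estimates, the product $h$ lies in $\mathcal F_{B_0}$, for a constant $B_0\ge2M$.

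Lemma 2(b) now proves the first assertion. The second follows because $h$ is Lipschitz and $E(|T-\tau|^2|V)\le C/p$. ∎

### Proof of Results 2 and 3

Summation by parts, together with $Y=Y_{\bar a}$ on $\{I_{J-1}=1\}$, gives
$$
\psi(h,q)-Y_{\bar a}=\sum_{j=0}^{J-1}(I_{j-1}q_{j-1}-I_jq_j)(h_j-Y_{\bar a}).
$$
Let $H_j=E(h_j|V_j,I_{j-1}=1)$, $Q_j=E(q_j|V_j,I_j=1)$ and $Q_{-1}=w_{-1}=1$. By (5), the two factors in the $j$th term are independent given $V_j$ and $I_{j-1}=1$. By (6), the conditional mean of $q_{j-1}$ is $Q_{j-1}$. Therefore
$$
\Gamma(h,q)-\beta=\sum_jE\{I_{j-1}(Q_{j-1}-\pi_jQ_j)(H_j-m_j)\},
$$
which reduces to (4) when $J=1$.

Result 1 supplies $h_j^*,q_j^*\in\frac12\mathcal F$ whose conditional means are within $Ce^{-cp}$ of $m_j$ and $w_j$, respectively. Since $\pi_jw_j=w_{j-1}$,
$$
\sup_q|\Gamma(h^*,q)-\beta|\le\epsilon_p,\qquad\sup_h|\Gamma(h,q^*)-\beta|\le\epsilon_p,\qquad\epsilon_p=Ce^{-cp}.\tag{13}
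$$
The minimax value lies between $\min_h\Gamma(h,q^*)$ and $\max_q\Gamma(h^*,q)$, which proves the first assertion.

A minimizer satisfies $\Gamma(h^\dagger,q)\le\beta+\epsilon_p$ for all $q\in\mathcal F^J$, including $q=0$ and $q=2q^*$. Hence
$$
Eh_0^\dagger=\Gamma(h^\dagger,0)=2\Gamma(h^\dagger,q^*)-\Gamma(h^\dagger,2q^*)
$$
lies between $\beta-3\epsilon_p$ and $\beta+\epsilon_p$. ∎

### Proof of Result 4

(a) We may assume $p-2t\ge2$. Let $P$ and $P'$ have the same observed law, with invalid sets $\mathcal D$ and $\mathcal D'$. Put $\mathcal X=\mathcal D\cup\mathcal D'$. Divide the other proxies into two groups of size at least $\lfloor(p-2t)/2\rfloor$, with averages $T$ and $S$.

Under either law, given $(U,L_{\mathcal X})$, the two groups, $A$ and $Y_a$ are mutually independent. Conditioning on additional valid proxies changes neither $m$, nor $\pi$, nor the remaining response curves. By Lemma 1, Result 2 applies to both laws within each level $x$ of $L_{\mathcal X}$, with constants free of $x$. The minimax value in that level is the same for both laws. The two values of $E(Y_a|L_{\mathcal X}=x)$ therefore differ by at most $Ce^{-c(p-2t)}$. Averaging over $x$ proves (a).

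In the remaining constructions, $U$ is uniform, $\theta(u)=(1+2u)/4$, $Y_a$ is binary, and the other potential outcome is zero. We describe $d=1$. For $d>1$, add independent uniform coordinates that affect only their own Bernoulli items, with the same curve $\theta$. The lower bounds defining $\mathcal M_+$ hold because $M\ge4^d$.

(b) Let all items be Bernoulli$\{\theta(U)\}$, with $\mathcal D$ empty. Let $\chi$ be the orthonormal Legendre polynomial of degree $p+1$ on $[0,1]$. It is bounded by $C^p$ on $\mathcal U_\rho$; put $\eta=C^{-p}/4$. Under $P$, take $\pi=m=1/2$. Under $P'$, take
$$
\pi=1/2+\eta\chi,\qquad m=1/(4\pi).
$$
On $\mathcal U_\rho$ we have $|\pi|\ge1/4$, so both laws belong to the model.

Each $\Pr(L=l|U=u)$ is a polynomial of degree at most $p$, and is thus orthogonal to $\chi$. Moreover, $\pi m=1/4$ under both laws. The observed laws therefore coincide. With $y=2\eta\chi(U)$, which has mean zero and modulus at most $1/2$,
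$$
\beta(P')-\beta(P)=\tfrac12E\{(1+y)^{-1}-1\}=\tfrac12E\{y^2/(1+y)\}\ge\eta^2.
$$

(d) Use the same items, with $\pi=m=\theta(U)$. The bias of the g-formula is
$$
E\left\{\frac{E(\theta^2|L)}{E(\theta|L)}\right\}-E\theta=E\left\{\frac{\operatorname{var}(\theta|L)}{E(\theta|L)}\right\}\ge E\operatorname{var}(\theta|L).
$$
The right side is the quadratic Bayes risk under the uniform prior on $[1/4,3/4]$. It is at least half the risk under the squared-cosine prior on that interval, whose density is at most twice the uniform density. The van Trees inequality$^{24}$ bounds the latter risk below by the reciprocal of the sum of the prior and expected sample Fisher informations. That sum is at most $Cp$.

(c) Divide the items into two blocks of size at most $t$. Generate the first block, $A$ and $Y$ as in (d). Generate the second block in the same way from an independent uniform variable $U'$. This law $P$ belongs to the model, with latent variable $U$ and with the second block invalid.

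Under $P'$, retain the law of $(U',L)$. Given these variables, draw $A$ from its observed conditional law given the first block. Independently, draw $Y_a$ from the observed law of $Y$ given that block and $A=a$. This law belongs to the model, with latent variable $U'$ and with the first block invalid: $m$ and $\pi\ge1/4$ do not depend on $U'$. The observed laws agree, and $\beta(P')$ is the standard g-formula. The calculation in (d) gives $\beta(P')-\beta(P)\ge c/p$. ∎

*Finite smoothness.* In (b), $|\chi|\le\sqrt{2p+3}$ on $[0,1]$. By Markov's polynomial inequality, its first $s$ derivatives are $O(p^{2s+1/2})$. If $m$ and $1/\pi$ are required only to have $s$ bounded derivatives, we may take $\eta=cp^{-2s-1/2}$. The ambiguity is then at least $cp^{-4s-1}$.

### Proof of Result 5

The $\eta$-entropy of $\mathcal F$ in the supremum norm is at most $C/\eta$, by Theorem 2.7.1 of van der Vaart and Wellner$^{25}$. The same is true of the uniformly bounded class of functions $\psi(h,q)$, and of their differences. Write $\mathbb G_n=\sqrt n(E_n-E)$. The bracketing maximal inequality, Lemma 3.4.2 of the same reference, gives for every law and every $\eta\in(0,1)$
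$$
E\sup_\psi|\mathbb G_n\psi|\le C,\qquad
E\sup_{E(\psi-\psi')^2<\eta^2}|\mathbb G_n(\psi-\psi')|\le C\Big(\sqrt\eta+\frac1{\eta\sqrt n}\Big).\tag{14}
$$
The saddle point property gives
$$
E_n\psi(\widehat h,q^*)\ \le\ \widehat\beta\ \le\ E_n\psi(h^*,\widehat q).\tag{15}
$$
The risk bound follows from (13), (14) and (15).

*Consistency of the saddle point.* In what follows, expectations treat fitted functions as fixed. Put $\epsilon=\epsilon_p+2\sup_\psi|(E_n-E)\psi|=o_P(1)$. For every $q$, we have $\Gamma(\widehat h,q)\le\beta+\epsilon$, while $\Gamma(\widehat h,q^*)\ge\beta-\epsilon$. Perturb the $j$th component of $q^*$ by $\pm g$, with $g\in\frac12\mathcal F$, and subtract the corresponding relation for $h^*$. With $\delta_j=\widehat h_j-h_j^*$ and $\delta_J=0$, this gives
$$
|E\{I_jg(S_j)(\delta_{j+1}-\delta_j)\}|\le4\epsilon.\tag{16}
$$
In the same way, with $\delta_j'=\widehat q_j-q_j^*$ and $\delta'_{-1}=0$,
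$$
|E\{(I_{j-1}\delta'_{j-1}-I_j\delta_j')g(T_j)\}|\le4\epsilon.\tag{17}
$$

Compose $\delta_j$ with the Lipschitz map from $\sigma_j$ to $\tau_j$ in (L), and mollify at scale $\eta\in(0,1)$. The resulting function $g$ satisfies $|g|\le2B$ and $c\eta^kg\in\frac12\mathcal F$. Since both scores have conditional variance of order at most $1/p$,
$$
E\{I_j|g(S_j)-\delta_j(T_j)|\}\le C(\eta+p^{-1/2}).
$$
By (5), the bound $\pi_j\ge1/M$, and (16),
$$
E(I_{j-1}\delta_j^2)\le M\,E(I_j\delta_j^2)\le C\{E(I_j|\delta_{j+1}|)+\eta^{-k}\epsilon+\eta+p^{-1/2}\}.
$$
Let $n\to\infty$ and then $\eta\to0$. Backward induction gives $E(I_{j-1}\delta_j^2)=o_P(1)$ for all $j$. Exchanging the scores and using (17) gives
$$
E(I_j\delta_j'^2)\le C\{E(I_{j-1}|\delta'_{j-1}|)+\eta^{-k}\epsilon+\eta+p^{-1/2}\}.
$$
Forward induction gives $E(I_j\delta_j'^2)=o_P(1)$.

*Expansion.* It follows that $\psi(\widehat h,q^*)$, $\psi(h^*,\widehat q)$ and $\psi(\widehat h,\widehat q)$ are all within $o_P(1)$ of $\psi(h^*,q^*)$ in $L^2$. By Result 1, $E\{\psi(h^*,q^*)-\varphi\}^2\le C/p$. Also, $E\varphi=\beta$ by (5).

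Choose $C_1$ so that $\sqrt n\,\epsilon_p\to0$. By (13) and (14), both ends of (15) equal $\beta+n^{-1/2}\mathbb G_n\varphi+o_P(n^{-1/2})$. This proves the expansion. The variance claim follows from the same $L^2$ convergence and the uniform law of large numbers for $\psi$ and $\psi^2$. All the bounds used are uniform in the law. ∎

### Proof of Result 6

Call $\mathcal X$ *sufficient* if $\mathcal D\subset\mathcal X$ and $|\mathcal X|\le2t$. There are at most $e^\ell$ such sets, where $\ell=1+2t\log\{ep/(2t)\}$, with $\ell=1$ if $t=0$. Taking $c_1\le1$, we have $\ell\le C\log^2n$. The ratio $\ell/p$ is as small as we wish when $c_1/C_1$ is small and $n$ is large. It tends to zero if $t/p\to0$. We may assume that each group in Step 1 has at least $p/3$ proxies, and that every term $e^{-cp}$ below is at most $n^{-2}$.

For sufficient $\mathcal X$, conditions (3) and (R) hold within each level $x$ of $L_{\mathcal X}$, as in the proof of Result 4(a). The functions $m$, $\pi$ and $\varphi$ do not depend on $\mathcal X$. At every level of positive probability,
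$$
\nu_x(du):=\Pr(U\in du,L_{\mathcal X}=x)\ge\lambda\,du,\qquad\lambda=M^{-3t-1}.
$$

*Two events of high probability.* By Hoeffding's inequality, all observed scores, for all sufficient $\mathcal X$, are within $r_1/4$ of their true scores, except with probability at most $Cne^{\ell-cp}$. This tends to zero for suitable $c_1$ and $C_1$. For small $c_1$, the law of $U$ dominates $n^{-1/2}$ times Lebesgue measure. The latent values in each fold therefore form an $\eta$-net of $\mathcal U$ with probability tending to one, for any fixed $\eta$.

Consequently, with probability tending to one,
$$
\Omega_{r_1/2}\subset\widehat\Omega_{r_1}\subset\Omega_{3r_1/2}\subset\Omega_{r/8},
$$
for both scores and all sufficient $\mathcal X$. On this event, the bridges constructed in the proof of Result 1 are admissible. Moreover, every admissible function has a holomorphic extension to $\Omega_{r_1/2}$, bounded by $B$.

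Next, put $\epsilon=n^{-1/2}\log n$. For each pair $(\mathcal X,x)$, the entropy bound behind (14) shows that the averages in (7) have expected uniform error at most $Cn^{-1/2}$. There are at most $4^{dt}e^\ell$ pairs. By the bounded differences inequality and a union bound, all these errors are at most $C\epsilon$, with probability tending to one. We work on the intersection of these events.

*Rates for the conditional means.* Fix a sufficient $\mathcal X$ and a level $x$. Let $\widehat H=E\{\widehat h_x(T)|U\}$ and $\widehat Q=E\{\widehat q_x(S)|U\}$. At the outcome bridge of Result 1, the population version of the first criterion in (7) is $O(e^{-cp})$. Hence
$$
\sup_{q\in\mathcal F}\Big|\int\pi\,E\{q(S)|U=u\}\,(\widehat H-m)\,d\nu_x\Big|\le C\epsilon.\tag{18}
$$
By Lemma 2, with $r'=r_1/2$ and $K$ of order $p$, and by Lemma 1,
$$
\widehat H-m=f+O(e^{-cp})
$$
for some $f\in\mathcal A(\mathcal U,\rho_1,C)$, where $\rho_1$ is a constant. Lemma 3 gives $f\in\mathcal A(\mathcal U,\rho_2,C\|f\|^b)$.

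Apply Lemma 1 and Result 1 to the score $S$ and to $f$, after rescaling $f$. This produces $q\in C\|f\|^b\mathcal F$ with $E\{q(S)|U\}=f+O(e^{-cp})$. Use this $q$ in (18), and put $e_x=\int\pi f^2d\nu_x$. Since $\|f\|^2\le Me_x/\lambda$,
$$
e_x\le C\epsilon\,(e_x/\lambda)^{b/2}+Cn^{-2}.
$$
As $2/(2-b)\ge1+b/2$ and $b/(2-b)\le1$, it follows that $e_x\le C\lambda^{-1}\epsilon^{1+b/2}$.

The population version of the second criterion in (7) has the form (18), with the scores exchanged and with $\widehat Q-1/\pi$ in place of $\widehat H-m$. The same argument therefore applies. Summing over at most $4^{dt}$ levels gives
$$
E\{\pi(\widehat H-m)^2\}+E\{\pi(\widehat Q-1/\pi)^2\}\le C^{t+1}\epsilon^{1+b/2}=o(n^{-1/2}),\tag{19}
$$
provided that $c_1\log C<b/4$. This holds simultaneously for all sufficient $\mathcal X$.

*A uniform expansion.* Let $\psi_{\mathcal X}$ be the fitted function in Step 3. By (4), (19) and the Cauchy–Schwarz inequality, $E\psi_{\mathcal X}-\beta=o(n^{-1/2})$. The fitted bridges are bounded and Lipschitz, so their conditional variances are $O(1/p)$. Thus
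$$
E(\psi_{\mathcal X}-\varphi)^2\le C(p^{-1}+n^{-1/2}).
$$
Condition on the fitting fold, and apply Bernstein's inequality to the other fold, with a union bound over at most $e^\ell$ sets. Combining the two folds gives
$$
D_n:=\max_{\mathcal X\text{ sufficient}}|\widehat\beta(\mathcal X)-E_n\varphi|=n^{-1/2}\big\{O_P\big(\sqrt{\ell/p}\big)+o_P(1)\big\}.
$$

*Selection.* At $\mathcal C=\mathcal D$, the criterion in Step 4 is at most $2D_n$. Hence
$$
|\widehat\beta(\widehat{\mathcal C})-\widehat\beta(\widehat{\mathcal C}\cup\mathcal D)|\le2D_n .
$$
The set $\widehat{\mathcal C}\cup\mathcal D$ is sufficient, so $|\widetilde\beta-E_n\varphi|\le3D_n$. This proves the first two assertions.

Finally, Hoeffding's inequality and the $L^2$ bound above show that the sample variances are within $o_P(1)$ of $\operatorname{var}(\varphi)$, simultaneously for all sufficient $\mathcal X$. The same selection argument proves the last assertion. ∎
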